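# ESTIMATION AND MODEL SELECTION FOR THOMAS PROCESSES WITH GROWING CLUSTERS IN A FIXED DOMAIN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a planar inhomogeneous Thomas process with a fixed domain and a fixed parent intensity, and let the cluster size parameter $\alpha$ grow. In this limit the quasi-Bayesian information criterion keeps every covariate under the unweighted estimating equation, and none under the usual weights. The true model can nevertheless be recovered. For any finite set of bounded covariates that, together with the constant, are linearly independent, a regularized likelihood method selects the true model with probability tending to one. It estimates the coefficients with error at most $\alpha^{-1/2}\exp\{O_p(\sqrt{\log\alpha})\}$. No estimator attains the rate $\alpha^{-1/2}$ uniformly, and for real-analytic covariates our rate is minimax up to the constant in the exponent.

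*Key words and phrases:* Infill asymptotics, minimax rate, Müntz approximation, spatial confounding, Thomas process, variable selection.

## 1. Introduction

A point pattern can be large because it contains many clusters or because its clusters are large. A forest plot with a few prolific seed trees is of the second kind. Additional events then describe the same clusters more precisely, and it is unclear whether they help to separate covariate effects from chance aggregation.

Regression for clustered patterns usually rests on the Poisson estimating equation (EE) of Waagepetersen (2007), the weighted estimating equation (WEE) of Guan and Shen (2010), or the quasi-likelihood of Guan, Jalilian and Waagepetersen (2015). Thurman et al. (2015) regularized the first two and proved oracle properties for increasing domains. Choiruddin, Coeurjolly and Waagepetersen (2021) and Choiruddin, Coeurjolly and Letué (2023) allow infill asymptotics as well. They require the variance of the score to be of the order of the expected count, which holds for cluster processes when the number of parents grows.

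The simulation study of Thurman et al. (2015) moves in another direction. They held the domain and the parents' intensity fixed and raised the expected count of a Thomas process from 400 to 1,600. Under the strongest clustering, the adaptive Lasso found the true model less often with EE (0.24, then 0.05) and more often with WEE (0.32, then 0.42). We ask where this experiment leads. Do larger clusters eventually reveal the true model, and how small an effect can they reveal?

Gaussian models suggest a negative answer. In a fixed domain, the coefficient of a covariate in the Cameron–Martin space of a latent Gaussian field cannot be estimated consistently, and this carries over to log-Gaussian Cox processes. See Bolin and Wallin (2024) and Datta and Stein (2025) for the role of covariate roughness in Gaussian regression.

We show that the Thomas process has no such obstruction. Both EE and WEE fail, but the coefficients of arbitrary bounded, linearly independent covariates can be estimated with error $\alpha^{-1/2}\exp\{O_p(\sqrt{\log\alpha})\}$. For analytic covariates, such as a linear trend, the extra factor is unavoidable up to the constant in its exponent. It is caused by parents outside the domain. To our knowledge, neither bound has appeared before.

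The problem is related to recovering the atoms of a Gaussian mixture, studied by Hundrieser et al. (2025) for finitely many equal weights and in arXiv:2612.13478 for infinite mixtures. Here the mixture is observed in a bounded set and is multiplied by an unknown covariate effect. Our proofs borrow complexity regularization from Barron and Cover (1991) and interpolation by peak functions from Candès and Fernandez-Granda (2014). The lower bound uses a quantitative Müntz theorem for Poisson exponents, in the spirit of the uniqueness theorems of Berndtsson (1978).

Section 2 describes the model. Section 3 examines the estimating equations and defines our estimator. Section 4 states the main theorems and Section 5 discusses their scope. Proofs are in the supplementary materials that follow the references.

## 2. Model

### 2.1. Thomas process

Let $D\subset\mathbb R^2$ be a bounded Borel set of positive area. Let $x=(x_1,\ldots,x_p)^T$ be bounded measurable covariates such that $1,x_1,\ldots,x_p$ are linearly independent in $L^2(D)$. Let $k_\omega$ be the $N(0,\omega^2I_2)$ density, and for a configuration $\Psi\subset\mathbb R^2$ put
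$$S_{\omega,\Psi}(s)=\sum_{c\in\Psi}k_\omega(s-c).$$
The unobserved parents $\Phi$ form a Poisson process on $\mathbb R^2$ with intensity $\kappa>0$. Given $\Phi$, the events $y_1,\ldots,y_n$ form a Poisson process on $D$ with intensity
$$\Lambda(s)=\alpha\exp\{x(s)^T\beta^0\}S_{\omega^0,\Phi}(s).\tag{2.1}$$
The first-order intensity is $\lambda=\alpha\kappa\exp(x^T\beta^0)$. We let $\alpha\to\infty$ with $D$, $x$, $\kappa$ and $\omega^0$ fixed.

### 2.2. Regular configurations

Let $B_R$ be the open disc of radius $R$ about the origin. A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart. For an integer $M\ge1$, call $\Psi$ *$M$-regular* if, for every dyadic $R=2^m$, $m\geq0$,

- $\Psi\cap B_R$ is $(MR^2)^{-1}$-separated, and
- $\Psi\cap B_R$ is a union of sets $\Psi_{jl}$, $0\le j\le m$, $1\le l\le M$, where $\Psi_{jl}$ is $2^j$-separated.

Such a configuration has $O(MR^2)$ points in $B_R$. Lemma 1 shows that $\Phi$ is almost surely $M$-regular for some $M$.

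## 3. Statistical Inference

### 3.1. Estimating equations

For a log-linear working intensity $\lambda_b$ with an intercept, Thurman et al. (2015) use
$$\ell_{\rm W}(b)=\sum_{i=1}^n w(y_i)\log\lambda_b(y_i)-\int_Dw\lambda_b,\qquad {\rm WQBIC}(b)=-2\ell_{\rm W}(b)+e(b)\log n,$$
where $e(b)$ counts the nonzero slopes. EE has $w\equiv1$. The weight of Guan and Shen (2010) has the form $(1+A\lambda)^{-1}$, where $A>0$ is an integral of the pair correlation function minus one. It is therefore of order $1/\alpha$.

**Proposition 1.** *Minimize WQBIC over any set of fits that includes the unpenalized fit and the intercept-only fit.*

(a) *If $w\equiv1$, all covariates are selected with probability tending to one.*

(b) *If $\alpha w$ lies between two positive constants, no covariate is selected, with probability tending to one.*

(c) *The Godambe information for $\beta_j$ in any estimating function $\sum_if(y_i)-\int_Df\lambda$ is at most $\kappa\int q^2$ if $x_j=k_{\omega^0}*q$ on $D$ with $q\in L^2(\mathbb R^2)$. It is $O(\log^2\alpha)$, uniformly in $f$, if $x_j(s)=s_1$.*

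Thus the improvement seen for WEE in the simulations is temporary. By (c), even the optimal first-order estimating equation gains little from large clusters when a covariate is very smooth.

### 3.2. Regularized conditional likelihood

We treat the parents as parameters. For $\theta=(\beta,\omega,\Psi)$ let
$$Z_\theta=\int_De^{x^T\beta}S_{\omega,\Psi},\qquad f_\theta=Z_\theta^{-1}e^{x^T\beta}S_{\omega,\Psi}.$$
Given $\Phi$ and $n$, the events are independent with density $f_{\theta^0}$, where $\theta^0=(\beta^0,\omega^0,\Phi)$.

Let $\Theta_M$ consist of those $\theta$ for which $\|\beta\|\le M$, $1/M\le\omega\le M$, and $\Psi$ is $M$-regular and meets $B_M$. Choose $\tilde M$ and $\tilde\theta=(\tilde\beta,\tilde\omega,\tilde\Psi)\in\Theta_{\tilde M}$ measurably so that
$$\sum_{i=1}^n\log f_\theta(y_i)-e^M(\log n)^3\tag{3.1}$$
is within 1 of its supremum over $M\ge1$ and $\theta\in\Theta_M$. Put $\tilde\alpha=n/Z_{\tilde\theta}$. For selection, apply the adaptive Lasso (Zou (2006)) to the loss $\|\beta-\tilde\beta\|^2/2$:
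$$\hat\beta_j={\rm sign}(\tilde\beta_j)\big(|\tilde\beta_j|-n^{-1/2}/|\tilde\beta_j|\big)_+.\tag{3.2}$$
None of these steps requires $\alpha$, $\kappa$ or $\omega^0$ to be known.

## 4. Asymptotic Properties

Write $r_\alpha(C)=\alpha^{-1/2}\exp(C\sqrt{\log\alpha})$. The assumptions of Section 2.1 are in force.

**Theorem 1.** (a) *For every $B<\infty$,*
$$\lim_{C\to\infty}\limsup_{\alpha\to\infty}\sup_{\|\beta^0\|\le B}P\big\{\|\tilde\beta-\beta^0\|+|\tilde\omega-\omega^0|+|\log(\tilde\alpha/\alpha)|>r_\alpha(C)\big\}=0.$$

(b) *For each fixed $\beta^0$, the same bound holds for $\|\hat\beta-\beta^0\|$, and $\{j:\hat\beta_j\ne0\}=\{j:\beta^0_j\ne0\}$ with probability tending to one.*

**Theorem 2.** *Let $P_\delta$ be the law of the events when $\beta_j^0$ is increased by $\delta$ and all other parameters are unchanged. The total variation distance between $P_\delta$ and $P_0$ tends to zero in each of the following cases.*

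(a) *$\delta=K\alpha^{-1/2}$ for any constant $K$.*

(b) *$x_j$ is real-analytic near a closed rectangle containing $D$, and $\delta=r_\alpha(c)$ for a sufficiently small constant $c>0$.*

Theorem 1 imposes no smoothness or roughness on the covariates. They may even be Gaussian bumps of the same width as the clusters. Theorem 2 says that effects of size $\delta$ cannot be detected, even with all other parameters known. For analytic covariates, the two theorems identify the minimax rate up to the constant in the exponent.

Theorem 1 rests on the following stability property. It allows the competing parents to be chosen with full knowledge of the true ones.

**Proposition 2.** *For each $M$ there are a constant $C$ and an almost surely positive $\epsilon_0=\epsilon_0(\Phi)$ with the following property. Almost surely, whenever $\theta^0,\theta\in\Theta_M$ and $\int_D|f_\theta-f_{\theta^0}|\le\epsilon\le\epsilon_0$,*
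$$\|\beta-\beta^0\|+|\omega-\omega^0|+|\log(Z_\theta/Z_{\theta^0})|\le\epsilon\exp\{C\sqrt{\log(1/\epsilon)}\}.$$

The form of the rate has a simple interpretation. At precision $\alpha^{-1/2}$, the parents that matter lie within a distance $R\asymp\sqrt{\log\alpha}$ of $D$. There are about $R^2$ of them, and separating them takes polynomials of degree about $R$, at a cost of $e^{CR}$. Conversely, small moves of these parents can imitate an analytic covariate effect with relative error $e^{-cR}$.

## 5. Conclusions and Discussion

For a Thomas process in a fixed domain, growing clusters reveal the true regression model at nearly the parametric rate, although EE and WEE do not. The information comes from the fact that every cluster has the same shape and the same expected size before the covariates act.

The results are specific to model (2.1) with fixed $p$. We do not treat other kernels or random cluster intensities, and we do not obtain a limit distribution or the constant in the exponent. For nonanalytic covariates, the exact rate is only located between the bounds of Theorems 1 and 2(a). Criterion (3.1) is nonconvex and has not been studied numerically. Finding a practical method with the same rate remains open.

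# Supplementary Materials

## S1. Notation and Polynomial Inequalities

Constants may change from line to line and never depend on $R$, $\alpha$ or $n$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $D$.

A $\delta$-separated set splits, by greedy coloring, into $O(t^2)$ sets that are $t\delta$-separated, for $t\ge1$. Hence dilation by a factor in a compact subset of $(0,\infty)$ maps $M$-regular sets to $M'$-regular sets for a fixed $M'$. In Sections S3 and S5 we may therefore choose units so that $\omega^0=1$.

For a measure $\mu$ on $\mathbb R^2$ and $z\in\mathbb C^2$, let $\hat\mu(z)=\int e^{z\cdot w}d\mu(w)$. Put
$$\mu_{\sigma,\Psi}=\sum_{v\in\Psi}e^{-\sigma|v|^2/2}\delta_v,\qquad\mu_\Psi=\mu_{1,\Psi},\qquad a(c)=e^{-|c|^2/2}.$$
With $\sigma=\omega^2$,
$$S_{\omega,\Psi}=k_\omega\,\hat\mu_{\sigma,\Psi/\sigma}.\tag{S.1}$$

The Remez inequality of Brudnyi and Ganzburg (1973) states that
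$$\sup_V|P|\le(4N|V|/|E|)^m\sup_E|P|$$
for a real polynomial $P$ of degree at most $m$, a convex body $V\subset\mathbb R^N$ and a Borel set $E\subset V$.

Let $Q$ be an axis-parallel square of half-side $\ell$, and let $U_t$ be the complex polydisc of radius $t$ with the same center. Suppose $E\subset Q$ and $|E|\ge\vartheta|Q|$. Combining the Remez inequality with Bernstein's growth inequality in each variable gives, for complex $P$ of degree at most $m$,
$$\sup_{U_\ell}|P|\le L^m\sup_E|P|,\qquad L=48/\vartheta.\tag{S.2}$$
The degree-$m$ Taylor polynomial of an entire $F$ has error at most $(4L)^{-m}\sup_{U_{4L\ell}}|F|$ on $U_\ell$. So for any $E\subset Q$ that satisfies (S.2) in degree $m\ge1$,
$$\sup_{U_\ell}|F|\le L^m\sup_E|F|+2^{-m}\sup_{U_{4L\ell}}|F|.\tag{S.3}$$

## S2. Regular Configurations

**Lemma 1.** *Almost surely, $\Phi$ is $M$-regular for some $M$.*

*Proof.* Let $R=2^m$. The probability that two points of $\Phi\cap B_R$ are within $R^{-2}$ of each other is $O(R^{-2})$.

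For the decomposition we use parking on a tree (see Goldschmidt and Przykucki (2019)). Starting from the unit squares, each dyadic square keeps up to $M$ of the points that it receives and passes the rest to the dyadic square of twice its side. Let $X_j$ be the number passed on by a square of side $2^j$, and put $g_j=Ee^{X_j}-1$. Since $e^{(X-M)_+}-1\le e^{-M}(e^X-1)$, for large $M$ we have $g_0\le1$ and, inductively,
$$g_{j+1}\le e^{-M}\{(1+g_j)^4-1\}\le15e^{-M}g_j\le g_j/2.$$
Thus, except with probability $4/R$, all points of $[-R,R)^2$ are kept at levels $j\le m$. Those kept at level $j$ split into $4M$ sets that are $2^j$-separated, according to the parities of the coordinates of their squares.

Apply the Borel–Cantelli lemma, and increase $M$ to cover the finitely many exceptional $R$. ∎

**Lemma 2.** *Fix $M$, $k$ and $\vartheta>0$, and let $R\ge2$ be dyadic. Let $\mu$ be a signed measure supported on a union of $k$ sets $t+(\Psi\cap B_R)$, each with $|t|\le R$ and $\Psi$ $M$-regular. For every $E\subset D$ with $|E|\ge\vartheta$ and every $z\in\mathbb C^2$,*
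$$|\hat\mu(z)|\le e^{CR(1+|{\rm Re}\,z|)}(1+|z|)^k\int_E|\hat\mu|.$$

*Proof.* Call the union $T$. It has $O(R^2)$ points and lies in $Q_R=[-2R,2R]^2$. Join points of $T$ at distance less than $(kMR^2)^{-1}$. A connected set of $k+1$ points would contain two points of the same translate that are too close, so each component has at most $k$ points.

Fix $v\in T$. We construct a polynomial $P_v$ of degree $O(R)$, bounded by $e^{CR}$ on $Q_R$, which equals 1 at $v$ and vanishes at the points of $T$ outside the component of $v$.

Let $X$ be one of the $kM$ translated classes that are $2^j$-separated. At most one $u\in X$ has $|u-v|<2^{j-1}$. If this $u$ is outside the component of $v$, we use the factor $|w-u|^2/|v-u|^2$, which is at most $CR^6$ on $Q_R$. The other points of $X$, together with $v$, form a $2^{j-1}$-separated set $X'$. With $T_d$ the Chebyshev polynomial of odd degree $d$, put
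$$V(w)=\left\{\frac{T_d(|w|/6R)}{d|w|/6R}\right\}^4.$$
This is a polynomial in $w$ with $V(0)=1$, and $0\le V(w)\le\min\{1,(6R/d|w|)^4\}$ for $|w|\le6R$. Take $d$ to be about $CR/2^j$ with $C$ large. Then the matrix $\{V(u-u')\}_{u,u'\in X'}$ has off-diagonal row sums at most $1/2$. Some combination of the $V(\cdot-u')$, with coefficients at most 2 in absolute value, therefore equals 1 at $v$ and 0 on the rest of $X'$.

Let $P_v$ be the product of all these factors. Its degree is $\sum_jO(R/2^j)=O(R)$, and it is at most $R^{O(\log R)}$ on $Q_R$.

For a component $J$, the polynomial $1-\prod_{v\in J}(1-P_v)$ is the indicator of $J$ on $T$. Multiply it by the Newton interpolant, in the variable $z\cdot w$, of $e^{z\cdot w}$ on $J$, and sum over $J$. The divided differences are at most $e^{2R|{\rm Re}\,z|}$. We obtain a polynomial $P=\sum_\gamma p_\gamma w^\gamma$ of degree $O(R)$ that equals $e^{z\cdot w}$ on $T$. It is bounded on $Q_R$ by a quantity of the form
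$$H(z)=e^{CR(1+|{\rm Re}\,z|)}(1+|z|)^k.$$

By (S.2) and Cauchy's estimate, $|p_\gamma|\le e^{CR}H(z)R^{-|\gamma|}$. Fix $\ell$ with $D\subset[-\ell,\ell]^2$ and let $N=\sup_{U_\ell}|\hat\mu|$. Then $|\partial^\gamma\hat\mu(0)|\le(CR)^{|\gamma|}N$ for $|\gamma|\le\deg P$, so
$$|\hat\mu(z)|=\Big|\sum_\gamma p_\gamma\partial^\gamma\hat\mu(0)\Big|\le e^{CR}H(z)N.$$

On a subset of $E$ of area at least $\vartheta/2$, we have $|\hat\mu|\le2\vartheta^{-1}\int_E|\hat\mu|$. Apply (S.3) to this subset. The last display bounds the final term of (S.3) by $2^{-m}e^{CR}N$. Taking $m$ to be a large multiple of $R$ gives $N\le e^{CR}\int_E|\hat\mu|$. ∎

## S3. Proof of Proposition 2

Let $\mathcal L$ be the span of $1,x_1,\ldots,x_p$ and $|s|^2$ in $L^\infty(D)$, and let $q=\dim\mathcal L$. Call $\mu_{\sigma,\Psi}$ *admissible* if $\sigma>0$ and $\Psi$ is nonempty with polynomially many points in $B_R$. Its transform is entire of order at most two and positive on $\mathbb R^2$.

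**Lemma 3.** *Almost surely, the following holds. If $g\in\mathcal L$, $\mu_{\sigma,\Psi}$ is admissible, and $e^g\hat\mu_\Phi=\hat\mu_{\sigma,\Psi}$ almost everywhere on $D$, then $g=0$ and $\sigma=1$.*

*Proof.* Let $\mathcal G$ be the deterministic set of $g\in\mathcal L$ for which $e^g$ agrees on $D$ with a ratio $H_g$ of two admissible transforms. Since $|D|>0$, the meromorphic function $H_g$ on $\mathbb C^2$ is unique.

Choose finitely many $g_i\in\mathcal G$ whose span contains $\mathcal G$. If $g=\sum t_ig_i\in\mathcal G$, analytic continuation gives $dH_g/H_g=\sum t_i\,dH_{g_i}/H_{g_i}$. Taking residues, the divisor of $H_g$ is the same linear combination of the divisors of the $H_{g_i}$. A finite-dimensional space of real functions has only countably many integer-valued members, so only countably many divisors occur. For each, fix a representative $\hat\mu_l'/\hat\mu_l$ with $\mu_l,\mu_l'$ admissible.

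Let $\Gamma$ be the countable additive group generated by the atoms of all the $\mu_l$ and $\mu'_l$. Almost surely, the points of $\Phi$ lie in distinct cosets of $\Gamma$, and they do not all lie on a circle or a line.

Under the hypothesis of the lemma, $\hat\mu_{\sigma,\Psi}\hat\mu_l=e^P\hat\mu_l'\hat\mu_\Phi$ for some $l$ and some entire $P$ that is real on $\mathbb R^2$. Hadamard's theorem, applied on lines through the origin, shows that $P$ is a polynomial of degree at most two. Along an imaginary line $\{ity:t\in\mathbb R\}$, both products of transforms are Fourier transforms of finite positive discrete measures. They are therefore bounded and do not tend to zero. Hence $P$ has no quadratic part, and for some $A>0$ and $b\in\mathbb R^2$,
$$\mu_{\sigma,\Psi}*\mu_l=A\,\delta_b*\mu_l'*\mu_\Phi.$$

For $c\in\Phi$, let $\Psi_c=\Psi\cap(b+c+\Gamma)$ and $\eta=a(c)^{-1}\delta_{-c}*\mu_{\sigma,\Psi_c}$. Restricting the last identity to the coset $b+c+\Gamma$ gives $\hat\eta=Ae^{b\cdot z}\hat\mu_l'/\hat\mu_l=H_g$. So $\eta$ does not depend on $c$. If $v$ is one of its atoms, then
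$$\log\eta\{v\}=|c|^2/2-\sigma|c+v|^2/2\quad\text{for all }c\in\Phi.$$
This forces $\sigma=1$, $v=0$ and $\eta=\delta_0$. Thus $H_g=1$. ∎

The next lemma gives the rate. Its proof varies four parents at a time and eliminates the covariates between the resulting approximate identities.

**Lemma 4.** *For each $M$ there is an $A>0$ such that, for all large dyadic $R$, the following event has probability at most $2R^{-1/2}$. The set $\Phi_R=\Phi\cap B_R$ is $M$-regular, and there are $g\in\mathcal L$, $\sigma>0$ and an $M$-regular $\Psi\subset B_R$ such that, with $\rho=\|g\|_\infty+|\sigma-1|$,*
$$0<\rho\le e^{-AR},\qquad\|(1+g)\hat\mu_{\Phi_R}-\hat\mu_{\sigma,\Psi}\|_1\le\rho e^{-AR}.\tag{S.4}$$

*Proof.* The event is an analytic set, so it is measurable after completion. Suppose that the bound fails along a sequence with $A\to\infty$ and $R\to\infty$.

Call a quantity *moderate* if it is $O(e^{CR})$ for some $C$, and *negligible* if it is $O(e^{-CR})$ for every $C$. A quantity that is not negligible has a moderate reciprocal along a subsequence. We write $\approx$ when two functions differ negligibly in $L^1(D)$. Put $r=e^{-R}$.

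*Step 1: Choice of configurations.* Except with exponentially small probability, $\Phi$ has at least four points in $B_{\sqrt R}$. Remove four of them at random. Given the remainder, they are independent and uniform. So there are a configuration $\Phi_0\subset B_R$ and a set $\mathcal E\subset B_{\sqrt R}^4$ of relative measure at least $R^{-1/2}$, such that the event holds for $\Phi_0\cup\{c_1,\ldots,c_4\}$ whenever $(c_1,\ldots,c_4)\in\mathcal E$.

To each such quadruple attach a solution $(g,\sigma,\Psi)$ of (S.4), and put
$$h=g/\rho,\quad\pi=\sum_{i=1}^4a(c_i)\delta_{c_i},\quad\nu=\rho^{-1}(\mu_{\sigma,\Psi}-\mu_{\Phi_0}-\pi),\quad F=\hat\mu_{\Phi_0}.$$
Then $F$ and $\hat\pi$ are bounded on $D$, $\rho$ is negligible, and
$$h(F+\hat\pi)\approx\hat\nu,\qquad\|h\|_\infty+|\sigma-1|/\rho=1.\tag{S.5}$$

Choose $K=(q+1)^2$ quadruples from $\mathcal E$ in succession. At each stage, let $\mathcal Y$ be the set of sums $y+\sum n_ic_i'$. Here $y$ is 0 or a point of $\Phi_0$ or of an earlier $\Psi$, the $c_i'$ are the points of the earlier quadruples, and the $n_i$ are integers with $|n_i|\le R^3$. Thus $\#\mathcal Y\le R^C$. We require the following.

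1. Distinct subsets of the points chosen so far, including the new four, have sums at least 1 apart.
2. The matrix with rows $(1,c_i^T,|c_i|^2)$, $i=1,\ldots,4$, has determinant at least $r$ in absolute value.
3. Each $c_i$, and each $c_i-c_j$ with $i\ne j$, is at distance more than $3r$ from $\mathcal Y-\mathcal Y$.

Condition 1 excludes relative measure $O(1/R)$. Condition 2, by the Remez inequality, and condition 3 exclude exponentially small sets. So the choice is possible.

*Step 2: Elimination of the covariates.* Pass to a subsequence along which every Gram determinant formed from the $K$ functions $h$ is either negligible or has a moderate reciprocal. Take $q+2$ empty lists. Put each $h$ in turn into the first list whose Gram determinant still has a moderate reciprocal after adding it. A function rejected by a list is, up to a negligible error, a combination of that list with moderate coefficients.

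Each list holds at most $q$ functions, and $K>q(q+2)$, so some function is rejected by all lists. From now on $h,c_i,\pi,\nu,\rho,\sigma,\Psi$ and $\mathcal Y$ refer to the first such stage. At this stage, two lists have the same length $d$. Call the earlier one $(h_j)$ and the later one $(h_l')$, with attached measures $\pi_j,\nu_j$ and $\pi_l',\nu_l'$. Then
$$h\approx\sum_jb_jh_j,\qquad h_l'\approx\sum_jG_{lj}h_j,$$
with moderate coefficients. Comparing Gram determinants shows that $\det G$ has a moderate reciprocal. By (S.5),
$$\sum_jG_{lj}(\hat\pi_l'-\hat\pi_j)h_j\approx\hat\nu_l'-\sum_jG_{lj}\hat\nu_j,\qquad l=1,\ldots,d.$$

Let $\Delta$ be the determinant, under convolution, of the matrix $\{G_{lj}(\pi_l'-\pi_j)\}$. Cramer's rule gives measures $\xi_j$ with $\hat\Delta h_j\approx\hat\xi_j$. Put
$$\xi=\sum_jb_j\xi_j,\qquad\xi'=\sum_jb_j(\Delta*\nu_j-\pi_j*\xi_j).$$
If $d=0$, take $\Delta=\delta_0$ and $\xi=\xi'=0$. Then $\hat\Delta h\approx\hat\xi$ and $\hat\Delta hF\approx\hat\xi'$, so
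$$\hat\Delta h\approx\hat\xi,\qquad\hat\Delta\hat\nu\approx\hat\xi'+\hat\pi\hat\xi.\tag{S.6}$$

Each $\pi_l'$ occurs in only one row of the matrix and each $\pi_j$ in only one column. The atoms of $\Delta$ are therefore subset sums as in condition 1, and their masses are moderate. One of them has mass $\det G$ times a product of $d$ factors $a(c)\ge e^{-R/2}$, and this mass has a moderate reciprocal.

All measures in (S.6), and the difference $\Delta*\nu-\xi'-\pi*\xi$, are supported on a bounded number $k$ of translates of regular sets by vectors of length $O(\sqrt R)$. Thus Lemma 2 applies to them.

*Step 3: Division by $\Delta$.* Consider the terms $|\Delta\{v\}|e^{s\cdot v}$, for $s\in\mathbb R^2$. The set on which two given terms are within a factor $2^{4K+1}$ of each other is a strip of bounded width. There are at most $2^{4K}$ terms. So at some $s_0$ with $|s_0|\le C$, one term is at least twice the sum of the others.

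On the plane $\Pi=\{{\rm Re}\,z=s_0\}$ we can then write $\hat\Delta=\Delta\{v\}e^{z\cdot v}(1-\hat\varpi)$ with $|\hat\varpi|\le1/2$. In particular, $1/\hat\Delta(s_0)$ is moderate. Put
$$\gamma=\Delta\{v\}^{-1}\delta_{-v}*\sum_{0\le j<R^2}\varpi^{*j},\qquad\eta=\gamma*\xi,\qquad\zeta=\gamma*\xi'.$$
Both $\eta$ and $\zeta$ are supported on $\mathcal Y$. On $\Pi$, $\hat\gamma$ is moderate and $|\hat\gamma\hat\Delta-1|\le2^{-R^2}$.

The functions $\hat\nu$ and $\hat\xi$ are moderate in $L^1(D)$. By Lemma 2 and (S.6), the transforms of
$$\nu-\zeta-\pi*\eta\qquad\text{and}\qquad\xi-\Delta*\eta$$
are bounded on $\Pi$ by a negligible multiple of $(1+|z|)^k$. The transform of $\eta$ is bounded by a moderate multiple.

Let $\|f\|$ denote the $C^{k+3}$ norm. Apply Fourier inversion to $f(w)e^{-s_0\cdot w}$. For smooth $f$ supported in $B_{4R}$, the integrals of $f$ against the two displayed measures are negligible multiples of $\|f\|$, and $\eta(f)$ is a moderate multiple.

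*Step 4: Use of the equal cluster sizes.* Let $\phi_i=a(c_i)^{-1}\delta_{-c_i}*\mu_{\sigma,\Psi}$. An atom $u$ of $\phi_i$ has mass $m_i(u)$, where
$$\log m_i(u)=(1-\sigma)|c_i|^2/2-\sigma u\cdot c_i-\sigma|u|^2/2.\tag{S.7}$$
Below, $\varepsilon$ denotes negligible quantities that do not depend on $f$ or $u$.

Let $f$ be supported in $B_{3R}$ and within $3r$ of $\mathcal Y$. By condition 3, $f(\cdot-c_i)$ vanishes on $\mathcal Y$ and on $c_j+\mathcal Y$ for $j\ne i$. Integrating it against $\nu-\zeta-\pi*\eta$ gives
$$|\phi_i(f)-f(0)-\rho\,\eta(f)|\le\rho\varepsilon\|f\|,\qquad i=1,\ldots,4.\tag{S.8}$$
We claim that every atom $u$ of $\phi_1$ within $r$ of $\mathcal Y$, of mass $m=m_1(u)$, satisfies
$$m(|\sigma-1|+|u|)\le\rho\varepsilon.\tag{S.9}$$

Take a cutoff $0\le\chi\le1$ of moderate norm that equals 1 within $r$ of $u$ and vanishes beyond $2r$. By separation, each $\phi_i$ has at most one atom $u_i$ in its support. By (S.8), there is a negligible $\varepsilon'>0$ such that $|\phi_i(f)-\phi_1(f)|\le\rho\varepsilon'$ for $f=\chi$ and for $f(w)=\chi(w)(w-u)$.

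If $m<\rho\sqrt{\varepsilon'}$, then (S.9) holds because $|u|\le2R$. Otherwise, the first test function shows that $u_i$ exists and has $m_i(u_i)\chi(u_i)\ge m/2$. The second gives $|u_i-u|\le2\rho\varepsilon'/m<r$, so $\chi(u_i)=1$. Using the first again, together with $|\nabla\log m_i|\le CR$, we find
$$|\log m_i(u)-\log m|\le CR\rho\varepsilon'/m,\qquad i=1,\ldots,4.$$
By (S.7), these are four approximate linear equations whose unknowns include $1-\sigma$ and $\sigma u$. Their matrix has a moderate inverse by condition 2. This proves (S.9).

*Step 5: The contradiction.* Apply (S.8) to a cutoff supported within $r$ of the origin, with $f(0)=1$. Since $\rho\,\eta(f)$ is negligible, $\phi_1$ has an atom $u_0$ with $|u_0|\le r$ and mass at least $1/2$. By (S.9) and (S.7),
$$|\sigma-1|+|u_0|+|m_1(u_0)-1|\le\rho\varepsilon.$$
All other atoms have $|u|\ge r$. Those within $r$ of $\mathcal Y$ have mass at most $\rho\varepsilon$ by (S.9), and there are $O(R^2)$ of them.

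Hence (S.8) gives $|\eta(f)|\le\varepsilon\|f\|$ for $f$ supported in $B_{3R}$ and within $r$ of $\mathcal Y$. Since $\eta$ is supported on $\mathcal Y$, multiplication by a cutoff of moderate norm extends this to all $f$ supported in $B_{3R}$.

The measure $\xi$ is supported in $B_{3R/2}$. Test $\xi-\Delta*\eta$ against $e^{s\cdot w}$ times a cutoff that equals 1 on $B_{3R/2}$ and is supported in $B_{2R}$. This shows that $\hat\xi$ is negligible on $D$. By (S.6), $\hat\Delta h\approx0$.

On the other hand, $|\sigma-1|/\rho\to0$, so $\|h\|_\infty\to1$ by (S.5). As $\mathcal L$ is finite-dimensional, $|h|\ge c$ on a set $E\subset D$ of area at least $c$. Thus $\int_E|\hat\Delta|$ is negligible. By Lemma 2, so is $\hat\Delta(s_0)$, which contradicts Step 3. ∎

*Proof of Proposition 2.* Put $\sigma=\omega^2$ and
$$g=\log(\sigma Z_\theta/Z_{\theta^0})+x^T(\beta^0-\beta)+(\sigma^{-1}-1)|s|^2/2\in\mathcal L.$$
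On $\Theta_M$, the normalizing constants are bounded above and below. So $g$ is bounded and, by (S.1),
$$\|e^g\hat\mu_\Phi-\hat\mu_{\sigma,\Psi/\sigma}\|_1\le C\epsilon.$$
The configuration $\Psi/\sigma$ is $M'$-regular and meets a fixed disc. Let $\rho=\|g\|_\infty+|\sigma-1|$. By linear independence of the covariates, the error to be bounded is at most $C\rho$.

First, $\rho\to0$ uniformly as $\epsilon\to0$. Otherwise, we could pass to a subsequence along which $g$, $\sigma$ and, vaguely, $\Psi/\sigma$ converge. Separation makes the limit admissible and makes the transforms converge uniformly on $D$. This would contradict Lemma 3.

We may assume that $\rho>\epsilon$. Choose a dyadic $R$ with
$$4\sqrt{\log(1/\rho)}\le R<8\sqrt{\log(1/\rho)}.$$
Deleting the atoms outside $B_R$ changes the transforms on $D$ by $O(e^{-R^2/4})$, and $e^g=1+g+O(\rho^2)$. So the norm in (S.4) is at most $C(\epsilon+\rho^2)$.

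By Lemma 4 and the Borel–Cantelli lemma, (S.4) almost surely has no solution for large dyadic $R$. Since $\rho\le e^{-AR}$ for small $\rho$, we must have $\rho e^{-AR}<C(\epsilon+\rho^2)$. Absorbing the term $\rho^2$ gives
$$\rho\le C\epsilon\exp\{8A\sqrt{\log(1/\epsilon)}\}.\qquad∎$$

## S4. Proof of Theorem 1

By Lemma 1, there is an almost surely finite $M_0=M_0(\Phi)$ such that $\theta^0\in\Theta_{M_0}$ for all $\|\beta^0\|\le B$. Condition on $\Phi$ and $n$. In this section, constants do not depend on $M$.

For $\theta\in\Theta_M$ we have $S_{\omega,\Psi}\ge e^{-CM^4}$ on $D$. Parents beyond distance $CM^3\sqrt{\log n}$ change $\log f_\theta$ by $O(n^{-2})$. There are at most $CM^7\log n$ other parents, and it suffices to specify them, $\beta$ and $\omega$ to accuracy $n^{-2}e^{-CM^4}$. Hence $\{\log f_\theta:\theta\in\Theta_M\}$ has a uniform $n^{-1}$-net of log-densities whose log-cardinality is at most $CM^C(\log n)^2$.

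Let $H(f)=\|\sqrt f-\sqrt{f_{\theta^0}}\|_2$. For a fixed density $f$, Markov's inequality applied to the square root of the likelihood ratio gives
$$P\Big\{\sum_i\log(f/f_{\theta^0})(y_i)>-nH(f)^2+2t\Big\}\le e^{-t}.$$
Take $t=e^M(\log n)^3/5$ and sum over the nets and over $M$. With probability tending to one, uniformly in $\theta^0$,
$$\sum_i\log(f_\theta/f_{\theta^0})(y_i)\le-nH(f_\theta)^2+\tfrac12e^M(\log n)^3\quad\text{for all }M\text{ and }\theta\in\Theta_M.$$
Comparing $(\tilde M,\tilde\theta)$ with $(M_0,\theta^0)$ in (3.1) yields
$$nH(f_{\tilde\theta})^2+\tfrac12e^{\tilde M}(\log n)^3\le e^{M_0}(\log n)^3+1.$$
Thus $\tilde M\le M_0+1$ and $\|f_{\tilde\theta}-f_{\theta^0}\|_1=O_p\{n^{-1/2}(\log n)^{3/2}\}$.

Also $n=\alpha Z_{\theta^0}\{1+O_p(\alpha^{-1/2})\}$, uniformly over $\|\beta^0\|\le B$. Proposition 2, applied on the events $\{M_0<M\}$, proves (a).

For (b), note that $\hat\beta_j=0$ exactly when $|\tilde\beta_j|\le n^{-1/4}$. If $\beta_j^0\ne0$, then $\hat\beta_j-\tilde\beta_j=O_p(n^{-1/2})$. So (b) follows from (a). ∎

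## S5. Proof of Theorem 2

**Lemma 5.** *For each $b>0$ there is a $c>0$ such that the following holds with probability tending to one as $R\to\infty$. If $G$ is entire on $\mathbb C^2$, $|G(z)|\le e^{b|{\rm Re}\,z|}$ for $|z|\le R$, and $|G|\le e^{-R^2}$ on $\Phi\cap B_R$, then $|G(z)|\le e^{-cR}$ for $|z|\le cR$.*

*Proof.* For a class of sets of Vapnik–Chervonenkis dimension at most $V$, and large $N\ge V$, the probability that $N$ independent points miss some member of probability at least $1/2$ is at most $2(2eN/V)^V2^{-N/4}$ (Blumer et al. (1989)). The sets $\{|P|^2>t\}$ with $\deg P\le m$ have dimension at most $(2m+1)^2$.

Let $Q\subset B_R$ be a square with integer center and integer half-side $\ell\ge\sqrt R$. Let $m=\lfloor c_0\ell\rfloor$, where $c_0$ is small and depends on $\kappa$. Except with probability $e^{-cR}$, every $P$ of degree at most $m$ satisfies $|P|\le\max_{\Phi\cap Q}|P|$ on half of $Q$. Then (S.2) and (S.3) hold with $E=\Phi\cap Q$ and $L=96$. By a union bound, we may assume this for all such squares.

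We next show that the exponential type can be lowered on a smaller ball. Suppose that
$$\log|G(z)|\le b'|{\rm Re}\,z|\quad\text{for }|z|\le r,\tag{S.10}$$
where $-1\le b'\le b$ and $r\le R$ is at least a fixed multiple of $R$. We claim that (S.10) then holds with $(b'-c_1,\,c_1r)$ in place of $(b',r)$, for a constant $c_1=c_1(b,\kappa)>0$.

For a real unit vector $\mathbf e$, put $F(z)=G(z)e^{-b'\mathbf e\cdot z}$. Let $Q$ have half-side $\ell=\lceil\delta r\rceil$ and be centered at the integer point nearest to $r\mathbf e/4$, where $\delta$ is a small constant. For $z\in U_{4L\ell}$ and $u={\rm Re}\,z$,
$$\log|F(z)|\le b(|u|-\mathbf e\cdot u)\le Cb\delta^2r.$$
By (S.3), once $\delta$ is small enough and $R$ is large,
$$\sup_{U_\ell}|F|\le L^me^{-R^2+CR}+2^{-m}e^{Cb\delta^2r}\le e^{-c_0\delta r/4}.$$

Now let $z=u+iv$ with $u\ne0$ and $|z|\le\delta r/4$, and take $\mathbf e=u/|u|$. The subharmonic function $\zeta\mapsto\log|F(\zeta\mathbf e+iv)|$ is nonpositive on the half-disc $\{|\zeta|\le r/2,\ {\rm Re}\,\zeta\ge0\}$. It is at most $-c_0\delta r/4$ on the disc $|\zeta-r/4|\le\delta r/4$. By Hopf's lemma and scaling, the harmonic measure of this disc seen from $\zeta=|u|$ is at least a constant times $|u|/r$. Hence $\log|F(z)|\le-c_1|u|$, which proves the claim.

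Start from $(b,R)$. After a bounded number of steps, $\log|G(z)|\le-|{\rm Re}\,z|$ for $|z|\le r$, where $r$ is a fixed multiple of $R$. For $|z|\le r/8$, the sub-mean value inequality on the circle $z+(re^{i\varphi}/2,0)$ gives $\log|G(z)|\le-r/\pi+r/8<-r/6$. ∎

*Proof of Theorem 2.* We move the parents slightly so as to imitate the change in $\beta_j$. Write $k=k_1$ and $S=S_{1,\Phi}$, and put
$$R=\sqrt{\log\alpha}/10,\qquad\tau=e^{-4R^2}=\alpha^{-1/25}.$$
In both cases of the theorem, $|\delta|\le\alpha^{-1/2+o(1)}$.

Let $c_1,\ldots,c_N$ be the parents in $B_R$, and let $u_i(s)=(s_1-c_{i1})k(s-c_i)$ be the derivative of $k(s-c_i)$ in $c_{i1}$. Let $t\in\mathbb R^N$ minimize
$$\Big\|x_jS-\sum_it_iu_i\Big\|_2^2+\tau|t|^2,$$
and put $\psi=x_jS-\sum_it_iu_i$. The normal equations give $\langle\psi,u_i\rangle=\tau t_i$ and $\langle\psi,x_jS\rangle=\|\psi\|_2^2+\tau|t|^2$. Therefore
$$\|\psi\|_2^2\le\langle\psi,x_jS\rangle,\qquad\|\psi\|_2\le\|x_jS\|_2,\qquad|\langle\psi,u_i\rangle|\le\sqrt\tau\,\|x_jS\|_2.\tag{S.11}$$

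*Step 1: The law of the parents barely changes.* Let $\Phi'$ be obtained by moving each $c_i$ to $c_i+(\delta t_i,0)$. Condition on $N$ and on the parents outside $B_R$. With probability tending to one, $N\le R^3$ and the outer parents contribute at most 1 to $S$ on $D$.

On this event, $t$ is a smooth function of $(c_1,\ldots,c_N)$ on all of $(\mathbb R^2)^N$. By the ridge formula, $t$ and its derivative are bounded by $R^C\tau^{-2}\le\alpha^{1/10}$. The move is therefore a diffeomorphism with displacement at most $\alpha^{-1/3}$ and Jacobian $1+O(N\alpha^{-1/3})$. Its image of $B_R^N$ contains $B_{R-\alpha^{-1/3}}^N$, which has relative volume $1-o(1)$. Hence the laws of $\Phi'$ and $\Phi$ differ by $o(1)$ in total variation.

By Taylor's formula,
$$\|S_{1,\Phi'}-e^{\delta x_j}S\|_2\le|\delta|\,\|\psi\|_2+o_p(\alpha^{-1/2}).$$
Poisson processes with intensities $\Lambda_1$ and $\Lambda_2$ are at total variation distance at most $\|\sqrt{\Lambda_1}-\sqrt{\Lambda_2}\|_2$. Since $\inf_DS>0$, it remains to prove that
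$$\sqrt\alpha\,|\delta|\,\|\psi\|_2\to0\quad\text{in probability}.\tag{S.12}$$

*Step 2: The residual is small.* Put
$$J(z)=\int_D\psi(s)k(s)e^{s\cdot z}ds,\qquad G(z)=\partial_1J(z)-z_1J(z).$$
Then $\langle\psi,u_i\rangle=a(c_i)G(c_i)$. Choose $b$ with $D\subset B_b$. By (S.11), $G/R^2$ satisfies the hypotheses of Lemma 5 with probability tending to one. So $|G(z)|\le R^2e^{-cR}$ for $|z|\le cR$.

We have $\partial_1(e^{-z_1^2/2}J)=e^{-z_1^2/2}G$. For $|z|\le cR/2$, integrate this identity from $z_1$ to $z_1\pm cR/2$, choosing the sign of ${\rm Re}\,z_1$. This gives
$$|J(z)|\le2R^2e^{-cR}+O_p(e^{bR-c^2R^2/8}).$$
By Cauchy's estimate, there is a $c'>0$ such that, with probability tending to one,
$$\Big|\int_D\psi(s)k(s)s^\gamma ds\Big|\le e^{-c'R}\quad\text{for all }|\gamma|\le c'R.\tag{S.13}$$

By (S.1) and (S.11), $\|\psi\|_2^2\le\int_D\psi k\,x_j\hat\mu_\Phi$. Polynomials are dense in $L^2(D)$, and $x_j\hat\mu_\Phi$ does not depend on $\alpha$. So (S.13) gives $\|\psi\|_2=o_p(1)$, which proves (S.12) in case (a).

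In case (b), $x_j\hat\mu_\Phi$ is holomorphic in a fixed complex neighborhood of the rectangle. Its Chebyshev expansion, truncated at degree $m$, has error $O_p(e^{-c_2m})$ for some $c_2>0$. The monomial coefficients of the truncation have absolute sum $O_p(C^m)$. Hence, for $m\le c'R$,
$$\|\psi\|_2^2=O_p(e^{-c_2m}+C^me^{-c'R}).$$
Taking $m$ to be a small multiple of $R$ gives $\|\psi\|_2=O_p(e^{-c_3R})$ with $c_3>0$. Thus (S.12) holds for $\delta=r_\alpha(c)$ whenever $c<c_3/10$. ∎

## S6. Proof of Proposition 1

Put $\bar x=(1,x^T)^T$ and $\lambda_b=\alpha e^{\bar x^Tb}$. Given $\Phi$, the function $\Lambda/\alpha$ does not depend on $\alpha$ and lies between two positive constants.

(a) Up to a term free of $b$,
$$\alpha^{-1}\ell_{\rm W}(b)=b^T\{T+o_p(1)\}-\int_De^{\bar x^Tb},\qquad T=\alpha^{-1}\int_D\bar x\Lambda.$$
The limit is strictly concave and tends to $-\infty$ as $|b|\to\infty$. Its maximizer $b^*$ solves $\int_D\bar xe^{\bar x^Tb^*}=T$.

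Now $T=\sum_{c\in\Phi}\varphi(c)$, where $\varphi(c)=\int_D\bar x(s)e^{x(s)^T\beta^0}k_{\omega^0}(s-c)ds$ is analytic and vanishes at infinity. Gaussian convolution is injective, so no nontrivial combination of the components of $\varphi$ is constant. The map $(c_0,\ldots,c_p)\mapsto\sum_i\varphi(c_i)$ thus has full rank somewhere, and hence almost everywhere. Conditioning on the number of parents in a large disc shows that $T$ has a density.

The smooth map $b\mapsto\int_D\bar xe^{\bar x^Tb}$ sends hyperplanes to null sets, so almost surely no coordinate of $b^*$ is zero. Omitting a covariate therefore lowers the maximum of $\ell_{\rm W}$ by an amount of order $\alpha$. This exceeds $p\log n$ with probability tending to one.

(b) Write $\eta=\bar x^Tb$, with positive and negative parts $\eta^\pm$. The bounds on $\alpha w$ and the law of large numbers, which is uniform over $|b|=1$, give
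$$\ell_{\rm W}(b)-\ell_{\rm W}(0)\le C+\int_D(C\eta^+-c\eta^--ce^\eta)+|b|\,o_p(1)\le C'-c'|b|+|b|\,o_p(1).$$
The constants here depend on $\Phi$. So no fit improves on the intercept-only fit by more than $O_p(1)$, whereas $\log n\to\infty$.

(c) The Godambe information is $(\int_Dfx_j\lambda)^2$ divided by the variance
$$\int_Df^2\lambda+\kappa^{-1}\int_{\mathbb R^2}\{k_{\omega^0}*(f\lambda1_D)\}^2.$$
For $q\in L^2(\mathbb R^2)$, write $x_j=(x_j-k_{\omega^0}*q)+k_{\omega^0}*q$. The Cauchy–Schwarz inequality bounds the information by
$$\int_D(x_j-k_{\omega^0}*q)^2\lambda+\kappa\int_{\mathbb R^2}q^2.$$
This gives the first assertion. For the second, take $q(s)=s_11_{B_R}(s)$ with $R$ a large multiple of $\sqrt{\log\alpha}$. The first term is then $O(1)$ and the second is $O(R^4)$. ∎
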